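# Nearly Sharp Local Minimax Bounds for a Conditional Quantile When All Quantile Curves Are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan's minimax lower bound for regression rests on a normal submodel, and it applies to conditional quantiles as well as to means. We determine how far it can be raised for a quantile at a point, under squared error, when every conditional quantile curve has a bounded second derivative. The covariate is scalar and random. Up to location, the conditional laws lie in a small neighborhood of a given distribution $F$ whose density is positive and locally Lipschitz in the interior of its support, an interval. For every such $F$ and every level, the risk is governed by an explicit effective variance, obtained from convex minorants of the density-quantile function. An estimator that uses $F$, and combines several levels with different bandwidths, has asymptotic minimax efficiency at least 88.8%. The effective variance can be an arbitrarily small fraction of the classical one.

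We also decide exactly when the other curves are of no help. In the limit of small neighborhoods, their smoothness leaves the minimax constant unchanged at every level if and only if $F$ is bi-log-concave.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample, and let $Q_u(x)$ be the $u$th quantile of $Y$ given $X=x$. The problem is to estimate $Q_p(x_0)$ for fixed $p\in(0,1)$ and $x_0$. Write $D(C)$ for the functions on the line whose derivative is Lipschitz with constant $C$, and let $b$ be a lower bound for the design density at $x_0$. Three benchmarks are available.

1. *Mean regression.* If the regression function is in $D(C)$ and the conditional variance is at most $B$, the local linear smoother of Fan (1993) has asymptotic maximum risk
$$\kappa_0\,C^{2/5}\Big(\frac{B}{bn}\Big)^{4/5},\qquad \kappa_0=\tfrac34\,15^{-1/5}.\tag{1.1}$$
A normal submodel gives a lower bound of about $0.8$ times (1.1).

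2. *The same submodel for quantiles.* Fan's Remark 4 observes that this lower bound also holds for $Q_p(x_0)$. (Our references to that paper follow the numbering of its technical report version.)

3. *Smoothing at one level.* For local linear quantile smoothers (Fan, Hu and Truong, 1994; Yu and Jones, 1998), $B$ is replaced by
$$V=\frac{p(1-p)}{f(F^{-1}(p))^2},\tag{1.2}$$
where $F$ is the error distribution and $f$ its density.

The last two benchmarks disagree: for the median of normal errors, $V=\pi B/2$. If only the curve $Q_p$ is assumed smooth, then $V$ is the correct quantity. But in the normal submodel all quantile curves are smooth, and in applications one seldom believes in the smoothness of just one of them. Does $V$ remain unavoidable when every $Q_u$ belongs to $D(C)$?

We answer this question locally at an error distribution $F$, which is subject only to Condition 1 below.

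- The quantity that replaces $B$ in (1.1) is an explicit number $B^*\le V$, given by (2.2). The local minimax risk is between $0.888^2$ and $1$ times the resulting expression (Theorem 3). Neither symmetry nor moments are required.
- The local minimax constant equals that of the one-curve problem exactly when the density-quantile function lies above a certain tent. This holds for all $p$ if and only if $\log F$ and $\log(1-F)$ are both concave (Theorem 5). The comparison is between exact constants, over all estimators.

Thus, for normal errors, Fan's bound can be raised all the way to $V$. For Student errors, $V$ can be beaten at every level, the median included. Both bounds in Theorem 3 come from one construction, in which a string is pushed up against the density-quantile function.

Section 2 gives the construction and the estimator, and section 3 computes its risk. Section 4 contains the minimax results. Examples and earlier work are discussed in section 5, and the proofs are in section 6.

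## 2 Smoothing across quantile levels

**Condition 1.** $F$ has a density $f$ that is positive and locally Lipschitz on the interval $\{0<F<1\}$.

This condition is in force throughout. Put $Q=F^{-1}$ and $\ell(u)=f(Q(u))$ for $0<u<1$. By convention $\ell(0)=\ell(1)=0$.

Call $I$ a *bracket* if $I=\{p\}$ or $I=[u,v]$ with $0\le u<p<v\le1$. For $I=[u,v]$, let $\mu_I$ be the probability measure on $\{u,v\}$ with mean $p$, and let
$$\gamma_I=\frac{(p-u)(v-p)}{v-u}.$$
Let $G_I$ be the tent function with support $I$ and height $\gamma_I$ at $p$. For $I=\{p\}$, put $\mu_I=\delta_p$, $\gamma_I=0$ and $G_I=0$. Write $\mu(w)=\int w\,d\mu$. Direct integration gives, for absolutely continuous $w$,
$$\int_0^1G_I'w'=w(p)-\mu_I(w).\tag{2.1}$$

The effective variance $B^*$ is defined by
$$k(\lambda)=\inf_I\{\mu_I(\ell)+\lambda\gamma_I\},\qquad S=\frac29\int_0^\infty\frac{k(\lambda)}{\lambda^{5/3}}\,d\lambda,\qquad B^*=\frac{S^{3/2}}{\ell(p)^{5/2}}.\tag{2.2}$$
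Equivalently, $k(\lambda)$ is the value at $p$ of the greatest convex minorant of $\ell(u)+\lambda|u-p|/2$ on $[0,1]$.

The brackets $[0,1]$ and $\{p\}$ show that $k(\lambda)\le\min\{\lambda p(1-p),\ell(p)\}$. Since
$$\frac29\int_0^\infty\lambda^{-5/3}\min(\lambda,a)\,d\lambda=a^{1/3},\tag{2.3}$$
it follows that $B^*\le V$. In the other direction,
$$H=\sum_jc_jG_{I_j}\le\ell,\quad c_j\ge0,\quad\sum_jc_j\le\lambda\quad\Longrightarrow\quad k(\lambda)\ge H(p).\tag{2.4}$$
Indeed, (2.1) gives $\int G_I'G_{I_j}'=\gamma_I-\mu_{I_j}(G_I)\le\gamma_I$, and hence $H(p)=\mu_I(H)+\int G_I'H'\le\mu_I(\ell)+\lambda\gamma_I$. In particular $B^*>0$.

Now take a finite grid in $[0,1]$ having $p$ as an interior point. Let $\tilde\ell$ be linear between grid points, positive at the interior ones, and zero at and beyond the two end points. Define $\tilde k$ and $\tilde S$ by (2.2), using $\tilde\ell$ and only those brackets whose ends are on the grid. Picture a string tied at the end points and pushed upward at $p$ with increasing force, under the ceiling $\tilde\ell$. The following lemma records the forces at which new contacts occur.

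**Lemma 1.** *There are grid brackets $I_0\supset\dots\supset I_N=\{p\}$, with $I_0$ spanning the grid, and numbers $0<\lambda_1<\dots<\lambda_N$ with the following properties. Put*
$$\mu_j=\mu_{I_j},\qquad e_j=G_{I_{j-1}}-G_{I_j},\qquad\sigma_j^2=\gamma_{I_{j-1}}-\gamma_{I_j}.$$

- *(a) $e_j\ge0$, the derivatives $e_j'$ are orthogonal, and $\int e_j'^2=e_j(p)=\sigma_j^2$.*
- *(b) $\sum_j\lambda_je_j\le\tilde\ell$.*
- *(c) $\mu_j(\tilde\ell)-\mu_{j-1}(\tilde\ell)=\lambda_j\sigma_j^2$.*
- *(d) $\tilde S=\sum_j\lambda_j^{1/3}\sigma_j^2$.*

The estimator is easiest to describe in the Gaussian model that approximates local sample quantiles. Let $\mathcal U\subset(0,1)$ be a finite set containing $p$, and observe
$$dZ_u(t)=g_u(t)\,dt+dW_u(t),\qquad|t|\le L,\quad u\in\mathcal U.\tag{2.5}$$
Here $g_u\in D(1)$, and $W$ is a Brownian motion with the nonsingular covariance
$$\Gamma(u,v)=\frac{u\wedge v-uv}{\ell(u)\ell(v)}$$
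per unit time. The target is $g_p(0)$.

Apply Lemma 1 to the grid $\{0\}\cup\mathcal U\cup\{1\}$, with $\tilde\ell=\ell$ at the grid points. Put $Z^j=\int\ell(u)Z_u\,\mu_j(du)$, where the levels $0$ and $1$ contribute nothing. Then $Z^0=0$ and $Z^N=\ell(p)Z_p$. With $K(t)=\frac34(1-t^2)_+$ and $K_\tau(t)=K(t/\tau)/\tau$, define
$$\hat T=\frac1{\ell(p)}\sum_{j=1}^N\int K_{\tau_j}\,d(Z^j-Z^{j-1}),\qquad\tau_j=(15/\tilde S)^{1/5}\lambda_j^{-1/3}.\tag{2.6}$$
The estimator approaches the level $p$ through nested brackets, and each successive correction receives a smaller bandwidth. If $N=1$, it is the Epanechnikov smoother of $Z_p$.

## 3 Asymptotic properties

**Theorem 1.** *In model (2.5) with $L\ge\tau_1$,*
$$\sup_gE\big(\hat T-g_p(0)\big)^2\le\kappa_0\,\tilde S^{6/5}/\ell(p)^2.$$
*The infimum of the right side over finite sets $\mathcal U$ is $\kappa_0(B^*)^{4/5}$.*

We return to regression. Fix positive constants $b,c,\alpha,C,M$. For $0<\eta<1/2$, let $\mathcal Q_\eta$ be the class of joint distributions satisfying the following condition.

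**Condition 2.**

i. $f_X(x_0)\ge b$ and $|f_X(x)-f_X(y)|\le c|x-y|^\alpha$ for all $x,y$.

ii. For all $x$ and all $u\ne v$ in $(0,1)$,
$$1-\eta\le\frac{Q_u(x)-Q_v(x)}{Q(u)-Q(v)}\le1+\eta.$$

iii. $|Q_p(x_0)|\le M$.

iv. $Q_u\in D(C)$ for every $u\in(0,1)$.

Part i is Fan's condition on the design. As in his richness assumption, we suppose that it is met by some density with $f_X(x_0)=b$. Part ii says that the conditional laws are close to $F$ up to location. Their shape may vary with $x$. Let $\mathcal Q_\eta^0$ be the larger class in which iv is required only for $u=p$.

Put
$$h_n=(C^2bn)^{-1/5},\qquad a_n=Ch_n^2=(nbh_n)^{-1/2},$$
so that $a_n^2=C^{2/5}(bn)^{-4/5}$. The upper local minimax constant is
$$\overline R=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ a_n^{-2}\inf_{T_n}\sup_{\mathcal Q_\eta}E\big(T_n-Q_p(x_0)\big)^2.\tag{3.1}$$
Define $\underline R$ with $\liminf$ in place of $\limsup$. Define $\overline R{}^0$ and $\underline R^0$ in the same way from $\mathcal Q^0_\eta$. The classes shrink with $\eta$, so these limits exist, and a lower bound on $\underline R$ is also valid for each fixed $\eta$.

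Call a prior *finite* if it has finite support. Let $r(\mathcal U,L)$ be the supremum, over finite priors, of the Bayes risk for $g_p(0)$ in (2.5).

**Theorem 2.** *For every finite $\mathcal U\ni p$ and every positive integer $L$,*
$$\overline R\le r(\mathcal U,L),\qquad\overline R{}^0\le r(\{p\},L).$$

**Remark 1.** The proof subtracts a pilot line at each level, takes sample quantiles of the residuals in short bins, and treats them as increments of $Z$. The pilot line removes the dependence on the slope of the design density, just as local linear fitting does for the mean.

## 4 Asymptotic minimax theory

### 4.1 Upper and lower bounds for the minimax risk

Consider the scalar model $dZ=g\,dt+dW$ on the whole line, with $W$ a standard Brownian motion. Let $\kappa$ be the supremum of the Bayes risk for $g(0)$ over finite priors on the compactly supported members of $D(1)$. This is an absolute constant.

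**Theorem 3.** *For every $F$ satisfying Condition 1 and every $p\in(0,1)$,*
$$\kappa\,(B^*)^{4/5}\le\underline R\le\overline R\le\kappa_0\,(B^*)^{4/5},\qquad\text{and}\qquad\kappa>0.888^2\,\kappa_0.$$

The upper bound is immediate from Theorems 1 and 2. The other assertions are developed in the next two subsections.

**Remark 2.** Define efficiency, as Fan does, as the square root of the ratio of minimax risk to maximum risk. For suitable tuning constants and all small $\eta$, the binned version of (2.6) then has asymptotic efficiency at least 88.8% over $\mathcal Q_\eta$. It uses $F$ and the constants of the class. We do not study adaptation to them.

### 4.2 The white noise constant

Let $\kappa_L$ be the supremum of the Bayes risk for $g(0)$ over all finite priors on $D(1)$, when the scalar process is observed only on $[-L,L]$. If the curvature bound is $c_1$ and the noise variance is $\sigma^2$, rescaling turns $\kappa$ and $\kappa_L$ into
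$$c_1^{2/5}\sigma^{8/5}\kappa\qquad\text{and}\qquad c_1^{2/5}\sigma^{8/5}\kappa_{L(c_1/\sigma)^{2/5}}.\tag{4.1}$$
Lower bounds naturally involve $\kappa$, and upper bounds involve $\kappa_L$. The two agree in the limit.

**Lemma 2.** *$\kappa_L\downarrow\kappa$ as $L\to\infty$, and $\kappa>0.888^2\kappa_0$.*

**Remark 3.** Fan's figure of 89.6% is computed from a truncated parabola. That function obeys the Taylor bound at the origin, but it has corners and so is not in $D(1)$; compare Zhao (1997). We use a member of $D(1)$, which accounts for the slightly smaller figure.

### 4.3 Submodels with several bandwidths

The normal submodel moves all quantiles by the same amount. We move them by different amounts and on different scales. For compactly supported $g\in D(1)$, put
$$Q_u(x)=Q(u)-Q(p)+\sum_{j=1}^N\theta_j(x)\frac{w_j(u)}{\ell(u)},\qquad\theta_j(x)=a_n\tau_j^2\,g\Big(\frac{x-x_0}{\tau_jh_n}\Big).\tag{4.2}$$

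**Theorem 4.** *Let $w_1,\dots,w_N$ be Lipschitz functions with compact support in $(0,1)$ and with orthogonal derivatives. Let $\tau_j>0$ satisfy $\sum_j\tau_j^5\int w_j'^2=1$. If $\sum_j|w_j|\le\ell$, then*
$$\underline R\ge\kappa\Big(\sum_j\tau_j^2\,w_j(p)/\ell(p)\Big)^2.$$
*If only $\sum_j|w_j(p)|\le\ell(p)$ is assumed, the same bound holds for $\underline R^0$.*

The lower bound in Theorem 3 comes from $w_j=\lambda_je_j$, with $\tau_j$ proportional to $\lambda_j^{-1/3}$ as in (2.6). The submodel thus spends the whole curvature allowance at the contact points of the string, which are the levels that the estimator uses.

### 4.4 When the other levels help

Consider the *tent condition*
$$\ell(u)\ge\ell(p)\min\Big(\frac up,\frac{1-u}{1-p}\Big)\qquad\text{for all }0<u<1.\tag{4.3}$$
Following Dümbgen, Kolesnyk and Wilke (2017), call $F$ *bi-log-concave* if $\log F$ and $\log(1-F)$ are concave. This class contains all distributions with log-concave densities, and also some multimodal ones.

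**Theorem 5.** *Let $F$ satisfy Condition 1.*

- *(a) $\underline R^0=\overline R{}^0=\kappa V^{4/5}$.*
- *(b) If (4.3) holds, then $B^*=V$ and $\underline R=\overline R=\kappa V^{4/5}$.*
- *(c) If (4.3) fails, then $B^*<V$ and $\overline R<\kappa V^{4/5}$.*

*Consequently, the two problems have the same local minimax constant for every $p$ if and only if $F$ is bi-log-concave.*

**Remark 4.** Condition (4.3) at even one level bounds $f/F$ from below in the left tail and $f/(1-F)$ from below in the right tail. It therefore forces exponential tails. For Student or lognormal errors, the other curves strictly lower the minimax constant at every level.

## 5 Discussion

Theorem 3 determines the local minimax constant within a factor of $1.27$. Two things remain undetermined: the numerical value of $\kappa$, and the exact position of the constant between the two bounds when (4.3) fails.

### 5.1 Examples

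**Example 1 (normal errors).** Let $F=N(0,B)$ and $p=1/2$. Members of $\mathcal Q_\eta$ have conditional variance at most $(1+\eta)^2B$. By Theorem 5,
$$\underline R=\overline R=\kappa(\pi B/2)^{4/5}>1.13\,\kappa_0B^{4/5}.$$
So no estimator of the median attains (1.1). The bound from the normal submodel is not nearly sharp in the sense of Fan's (5.2), even when all curves are smooth and the errors are almost normal.

**Example 2 (polynomial tails).** Let $f(y)=\frac a2(1+|y|)^{-a-1}$ with $a>0$, and let $p=1/2$. Then $\ell(u)=\frac a2(2u)^{1+1/a}$ is convex on $[0,1/2]$. By symmetry,
$$k(\lambda)=\min_{0\le u\le1/2}\Big\{\ell(u)+\frac\lambda2\Big(\frac12-u\Big)\Big\}=\frac12\int_0^{1/2}\min\{2\ell'(u),\lambda\}\,du.$$
Hence $S=\frac12\int_0^{1/2}(2\ell')^{1/3}$ by (2.3), and
$$\frac{B^*}V=\frac{(1+1/a)^{1/2}}{(1+1/(3a))^{3/2}}.$$
This is about $0.92$ at $a=1$, and it tends to zero as $a\to0$.

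**Example 3 (normal mixtures).** Let $F=\omega N(0,1)+(1-\omega)N(0,s^2)$ with $0<\omega<1$, and let $p=1/2$. As $s\to\infty$, $\ell$ converges uniformly to a function that vanishes for $|u-1/2|\ge\omega/2$, is concave in between, and equals $\omega\phi(0)$ at $1/2$. Here $\phi$ is the standard normal density. By (2.2) and (2.4),
$$k(\lambda)\to\min\{\lambda\omega/4,\ \omega\phi(0)\}.$$
Dominated convergence gives $B^*/V\to\omega$. Thus the ratio $\overline R/\overline R{}^0$ can be arbitrarily small, even for symmetric unimodal errors with normal tails.

### 5.2 Relation to other work

The separation of constraints on the curve from constraints on the design, and the aim of a nearly sharp constant, come from Fan (1993). His lower bound builds on the one-dimensional subproblems of Donoho and Liu (1991). The scaling (4.1) is the renormalization of Donoho and Low (1992).

Truong (1989) and Chaudhuri (1991) obtained rates for conditional medians and quantiles. Fan, Hu and Truong (1994) and Yu and Jones (1998) obtained constants for local linear smoothers at one level. Theorem 5(a) is the expected minimax counterpart of these constants, and it is included as the point of comparison.

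Kai, Li and Zou (2010) combine quantile levels locally to estimate a mean in a location-scale model. Chen, Lin, Wang and Ying (2017) show that linearity at several levels improves parametric quantile regression, although not in a model with only an intercept. The gain found here has a different source, namely the bound on the bias.

The closest recent work is that of Young, Shah and Samworth (2026). They improve on the local polynomial constant for the mean under non-normal errors, give nearly matching lower bounds, and discuss an extension to quantiles. Their smoothness assumptions allow the conditional score to be used over a wider window. In $\mathcal Q_\eta$, the shape of the errors may change on the same scale as the target.

Feng, Kao, Xu and Samworth (2024) use the least concave majorant of $\ell$ for a different problem, optimal convex M-estimation. Formula (2.2) resembles the real interpolation norms of Lions and Peetre (1964). Our pilot line follows Brown and Mood (1951). The use of binned sample medians as nearly Gaussian data appears in Brown, Cai and Zhou (2008).

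## 6 Proof

### 6.1 Proof of Lemma 1

Start with $\lambda_0=0$, $H_0=0$ and the bracket $I_0$ spanning the grid. Suppose that $H_{j-1}\le\tilde\ell$, with equality at the ends of $I_{j-1}$ and strict inequality at its interior grid points. Let $\lambda_j>\lambda_{j-1}$ be the largest number for which
$$H_j=H_{j-1}+(\lambda_j-\lambda_{j-1})G_{I_{j-1}}\le\tilde\ell.$$
All these functions are linear between grid points, so $H_j$ touches $\tilde\ell$ at a new grid point. If it touches at $p$, put $I_j=\{p\}$ and $N=j$. Otherwise let $I_j$ run between the nearest grid contacts on the two sides of $p$. The process stops after finitely many steps.

Tents increase with their brackets, so $e_j\ge0$. For $i\le j$, (2.1) gives $\int G_{I_i}'G_{I_j}'=\gamma_{I_j}$. This proves (a). Summation by parts gives $H_N=\sum_j\lambda_je_j$, which proves (b).

Tents added after step $j$ vanish at the ends of $I_j$, so $H_N=\tilde\ell$ there. By (2.1) and (a),
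$$(\mu_j-\mu_{j-1})(\tilde\ell)=(\mu_j-\mu_{j-1})(H_N)=\int e_j'H_N'=\lambda_j\sigma_j^2.$$
This is (c).

For (d), by (2.3) it suffices to show that
$$\tilde k(\lambda)=\sum_j\min(\lambda,\lambda_j)\,\sigma_j^2.$$
Let $i$ be the last index with $\lambda_i\le\lambda$. By (c) and $\mu_0(\tilde\ell)=0$, the bracket $I_i$ gives the inequality "$\le$". For the reverse inequality, apply (2.4), with $\tilde\ell$ in place of $\ell$, to
$$H=\sum_j(\lambda\wedge\lambda_j)e_j=\sum_j(\lambda\wedge\lambda_j-\lambda\wedge\lambda_{j-1})G_{I_{j-1}}\le\tilde\ell.\qquad\square$$

### 6.2 Proof of Theorem 1

The noises $\ell(u)W_u$ have the covariance of a Brownian bridge $\mathbb B$. We have $(\mu_j-\mu_{j-1})(\mathbb B)=\int e_j'\,d\mathbb B$ and $\int e_j'=0$. By Lemma 1(a), the processes $Z^j-Z^{j-1}$ therefore have independent noises, with variances $\sigma_j^2$.

Put $\tau=(15/\tilde S)^{1/5}$. Since $\int K^2=3/5$,
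$$\ell(p)^2\operatorname{Var}\hat T=\frac35\sum_j\frac{\sigma_j^2}{\tau_j}=\frac{3\tilde S}{5\tau}.$$

For $g\in D(c_1)$ and $s\ge s'\ge0$, the symmetry of $K$ and $\int t^2K=1/5$ give
$$\Big|\int K(t)\{g(st)-g(s't)\}\,dt\Big|=\Big|\int K(t)\int_{s't}^{st}\{g'(z)-g'(0)\}\,dz\,dt\Big|\le\frac{c_1(s^2-s'^2)}{10}.$$
The drift $g^j$ of $Z^j$ belongs to $D(\mu_j(\ell))$, and the $\tau_j$ decrease. Put $\tau_{N+1}=0$. Summing by parts twice and using Lemma 1(c),
$$\begin{aligned}
\ell(p)\,|E\hat T-g_p(0)|&=\Big|\sum_j\int K(t)\{g^j(\tau_jt)-g^j(\tau_{j+1}t)\}\,dt\Big|\\
&\le\frac1{10}\sum_j\mu_j(\ell)(\tau_j^2-\tau_{j+1}^2)=\frac1{10}\sum_j\lambda_j\sigma_j^2\tau_j^2=\frac{\tau^2\tilde S}{10}.
\end{aligned}$$
The squared bias and the variance add up to at most $\kappa_0\tilde S^{6/5}/\ell(p)^2$.

For every grid, $\tilde k\ge k$. Along nested grids with dense union, $\tilde k\downarrow k$, because $\ell$ is continuous on $(0,1)$ and the grids contain $0$ and $1$. Also $\tilde k(\lambda)\le\min\{\lambda p(1-p),\ell(p)\}$. Dominated convergence gives $\tilde S\downarrow S$. $\square$

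### 6.3 Proof of Theorem 2

Write $r=r(\mathcal U,L)$, and fix $A,\delta>0$. Condition 2(iv) will be used only for $u\in\mathcal U$, so the argument proves both assertions.

*Step 1: a Lipschitz estimator in the Gaussian model.* Let $\Theta_A$ consist of those $g=(g_u)$ with $g_u\in D(1)$ and $|g_u|,|g_u'|\le A$ on $[-L,L]$. This set is totally bounded in the uniform norm on $[-L,L]$. The risk functions of estimators bounded by $A$ are uniformly equicontinuous on $\Theta_A$, because total variation in (2.5) is bounded by a multiple of the distance between the drifts.

Take a sufficiently fine finite net. By the minimax theorem for a finite parameter set, some estimator has risk at most $r+\delta/3$ on the net. Clip it to $[-A,A]$. Then approximate it, in $L_2$ of each of the finitely many laws, by a Lipschitz function of dyadic increments. This gives an estimator $T$ with $|T|\le A$ and
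$$\sup_{\Theta_A}E\big(T-g_p(0)\big)^2\le r+\delta,\tag{6.1}$$
which is a Lipschitz function of the increments of $Z$ over a fixed dyadic partition of $[-L,L]$.

For Remark 2, one can instead take $T$ to be (2.6), clipped and with its kernels replaced by step functions. In that case $r$ is replaced by the bound of Theorem 1.

*Step 2: bins.* Refine the partition into intervals $J$ of a common length $\Delta$. Add two outer intervals $J_\pm=\pm(L,L+1]$. From each bin $x_0+h_nJ$, keep the first
$$n_J=\lfloor(1-\eta)|J|\,nbh_n\rfloor$$
observations in order of index. If some bin has too few, use the estimate $0$. For numbers $z_i$ attached to the retained observations, let $q_{u,J}(z)$ be the $\lceil un_J\rceil$th smallest.

Represent $Y_i=Q_{U_i}(X_i)$, where the $U_i$ are independent uniform variables, independent of the design. Let $E_n$ be the event that all bins have enough points and that
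$$|q_{u,J}(U)-u|\le\tfrac12\min(u,1-u)\qquad\text{for all }u\in\mathcal U\text{ and all }J.$$
By Condition 2(i) and binomial tail bounds, $P(E_n^c)$ is exponentially small in $nh_n$, uniformly over the class. Our final estimate will be clipped to $[-M,M]$, so $E_n^c$ is negligible. We argue conditionally on $E_n$.

Put
$$\xi_{u,J}=a_n^{-1}\{Q(q_{u,J}(U))-Q(u)\}.$$
The law of $\xi$ is the same for all members of the class, and different bins are independent. By the central limit theorem for sample quantiles,
$$(\xi_{u,J})_{u\in\mathcal U}\ \Rightarrow\ N\big(0,\ \Gamma/\{(1-\eta)|J|\}\big).\tag{6.2}$$
All moments converge too, by Hoeffding's inequality and the local Lipschitz continuity of $Q$. The maps $z\mapsto z\pm\eta|z|$ are increasing, so Condition 2(ii) gives
$$\big|a_n^{-1}q_{u,J}(Y-Q_u(X))-\xi_{u,J}\big|\le\eta|\xi_{u,J}|.\tag{6.3}$$

*Step 3: pilot lines.* For each $u\in\mathcal U$, there is a unique line $P_u$ with $q_{u,J_\pm}(Y-P_u(X))=0$. Indeed, the difference of these two sample quantiles is a continuous, strictly monotone function of the slope, with range $\mathbb R$. Define
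$$g_u(t)=a_n^{-1}(Q_u-P_u)(x_0+h_nt),\qquad\hat Z_{u,J}=a_n^{-1}q_{u,J}(Y-P_u(X)).$$
Then $g_u\in D(1)$. By (6.3), the monotonicity of order statistics and the intermediate value theorem, the closure of each $J$ contains a point $t_{u,J}$ with
$$|\hat Z_{u,J}-g_u(t_{u,J})-\xi_{u,J}|\le\eta|\xi_{u,J}|.\tag{6.4}$$

On the outer intervals $\hat Z=0$. Hence $|g_u|\le2|\xi_{u,J_\pm}|$ at two points, one on each side of $[-L,L]$, whose distance is between $2$ and $2L+2$. It follows that on $[-L,L]$,
$$|g_u|,\ |g_u'|\le\Xi:=2\max_{u,\pm}|\xi_{u,J_\pm}|+(L+1)^2.$$
The pair $(g,\Xi)$ is determined by the outer bins, and it is independent of the inner variables $\xi_{u,J}$.

*Step 4: the risk.* Evaluate $T$ with $\Delta\hat Z_{u,J}$ in place of the increment of $Z_u$ over $J$. Estimate $Q_p(x_0)$ by $P_p(x_0)+a_nT$, clipped to $[-M,M]$. The absolute error is at most $a_n|T-g_p(0)|$.

On $\{\Xi\le A\}$, we have $g\in\Theta_A$, and (6.4) gives
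$$\Big|\Delta\hat Z_{u,J}-\int_Jg_u-\Delta\xi_{u,J}\Big|\le A\Delta^2+\eta\Delta|\xi_{u,J}|.$$
The terms $A\Delta^2$ sum over the inner bins to $2LA\Delta$. By (6.2) and the convergence of second moments, the inner variables $\Delta\xi_{u,J}$ can be coupled with the increments of $(1-\eta)^{-1/2}W$ so that the $L_2$ distance tends to zero. This coupling does not depend on $g$.

Let $n\to\infty$ and then $\eta\to0$. By (6.1), the contribution of $\{\Xi\le A\}$ to the normalized maximum risk is in the limit at most
$$\big(\sqrt{r+\delta}+c_T\Delta\big)^2,$$
where $c_T$ does not depend on $\Delta$.

On $\{\Xi>A\}$, we have $|T-g_p(0)|\le2\Xi$. This event contributes at most $4E\Xi^4/A^2$. The limit of $E\Xi^4$ is bounded in terms of $F$, $\mathcal U$ and $L$ alone. Let $\Delta\to0$, then $\delta\to0$, and finally $A\to\infty$. $\square$

### 6.4 Proof of Lemma 2

Clearly $\kappa_L$ is nonincreasing and $\kappa_L\ge\kappa$. Fix $0<\delta<1$, an integer $L\ge1$ and a finite prior on $D(1)$. Randomization cannot lower a Bayes risk, so we may use an independent Brownian motion $W'$ to form
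$$Z^{(1)}=Z+\sqrt{(1-\delta)/\delta}\;W',\qquad Z^{(2)}=Z-\sqrt{\delta/(1-\delta)}\;W'.$$
Given $g$, these processes are independent, with noise variances $1/\delta$ and $1/(1-\delta)$.

Choose $\bar g$ in the support of the prior to minimize $\max_J|\int_JdZ^{(1)}-\int_J\bar g|$, where $J$ runs over the $2L$ unit intervals. Let $\zeta$ be the largest absolute noise increment of $Z^{(1)}$ over these intervals. Then $d=g-\bar g$ satisfies $|\int_Jd|\le2\zeta$.

The difference of two adjacent integrals is a weighted average of $d'$ over the two intervals. Since $d\in D(2)$, we get $|d'|\le4\zeta+4$, and then $|d|\le6\zeta+4$, on $[-L,L]$.

Let $\mathcal G$ be the event that $|d|,|d'|\le\sqrt L$ on $[-L,L]$. Modify $\bar g$ outside $[-L,L]$ so that it has compact support and stays in $D(1)$. This is possible because any value and slope can be brought to zero in finite time with curvature at most one. Let $\chi(t)=\cos^2(\pi t/2L)$ on $[-L,L]$ and $\chi=0$ elsewhere, and put
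$$\tilde g=\chi g+(1-\chi)\bar g.$$
Then $\tilde g$ has compact support and $\tilde g(0)=g(0)$. On $\mathcal G$, it belongs to $D(1+9/\sqrt L)$. With a further independent Brownian motion $W''$, the observable process
$$\chi\,dZ^{(2)}+(1-\chi)\bar g\,dt+\sqrt{(1-\chi^2)/(1-\delta)}\;dW''$$
has drift $\tilde g$ and noise variance $1/(1-\delta)$ on the whole line. Its noise is independent of $(g,Z^{(1)})$.

Given $Z^{(1)}$ and $\mathcal G$, the function $\tilde g$ has a finite prior. Let $T$ be the Bayes estimate for that prior. By (4.1), its conditional risk is at most
$$\kappa\,(1+9/\sqrt L)^{2/5}(1-\delta)^{-4/5}.$$
Also $|T-\bar g(0)|\le\sqrt L$ always. Off $\mathcal G$, we have $6\zeta+4>\sqrt L$ and $|T-g(0)|\le2(6\zeta+4)$. This event contributes at most
$$4E(6\zeta+4)^6/L^2=O(1/L),$$
since $E\zeta^6\le30L/\delta^3$. These bounds do not depend on the prior. Letting $L\to\infty$ and then $\delta\to0$ proves the first assertion.

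For the second, we use the following bound of Donoho, Liu and MacGibbon (1990), which is (4.16) in Fan's paper. For one $N(\vartheta,1)$ observation with $|\vartheta|\le a$, the minimax risk is at least $0.8\,a^2/(1+a^2)$. This minimax risk is the supremum of the Bayes risks of finite priors.

Let $g_0(t)$ equal $1-t^2/2$ for $|t|\le1$, equal $(2-|t|)^2/2$ for $1\le|t|\le2$, and vanish elsewhere. Then $g_0\in D(1)$ and $\int g_0^2=23/15$. Take $\tau^5=60/23$. The family $\frac12\vartheta\tau^2g_0(\cdot/\tau)$, $|\vartheta|\le2$, reduces by sufficiency to the normal problem with $a=2$. Therefore
$$\kappa\ge\frac{\tau^4}4\cdot0.8\cdot\frac45=0.16\,(60/23)^{4/5}>0.3445>0.888^2\kappa_0.\qquad\square$$

### 6.5 Proof of Theorem 4

Translate $F$ so that $Q(p)=0$, and fix an admissible design density with $f_X(x_0)=b$. Put $v_j=w_j(F)/f$. By Condition 1, these functions are Lipschitz and are supported in a compact subinterval of $\{0<F<1\}$. For large $n$, (4.2) is the model
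$$Y=\varepsilon+\theta(X)\cdot v(\varepsilon),\qquad\varepsilon\sim F\text{ independent of }X.$$
Since $\sup|\theta|=O(a_n)$, parts ii and iii of Condition 2 hold for large $n$. Since $\theta_j\in D(C)$, we have $Q_u\in D(C)$ at every level where $\sum_j|w_j(u)|\le\ell(u)$.

For a small vector $\theta$, let $s=s_\theta(y)$ solve $s+\theta\cdot v(s)=y$. The density of $\varepsilon+\theta\cdot v(\varepsilon)$ with respect to $F$ is
$$1+\rho_\theta(y)=\frac{f(s)}{f(y)\{1+\theta\cdot v'(s)\}}.$$
Thus $\|\rho_\theta\|_\infty=O(|\theta|)$.

Now $s=y-\theta\cdot v(y)+O(|\theta|^2)$, and $f$ is locally Lipschitz, hence differentiable almost everywhere. Also $v'\circ s_\theta\to v'$ in $L_2$. To see this, approximate $v'$ by continuous functions and note that the maps $s_\theta$ are uniformly bi-Lipschitz. By dominated convergence,
$$\rho_\theta=-\theta\cdot(fv)'/f+o(|\theta|)=-\theta\cdot w'(F)+o(|\theta|)\qquad\text{in }L_2(F).\tag{6.5}$$

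Fix a finite prior $(\pi_g)$ on compactly supported members of $D(1)$. Let $\rho_i^g=\rho_{\theta(X_i)}(Y_i)$, with $\theta$ built from $g$. Under the law with $\theta=0$, these variables are centered, independent across $i$, and uniformly $O(a_n)$. By (6.5), orthogonality and the continuity of $f_X$,
$$nE\rho_1^g\rho_1^{\tilde g}=nbh_na_n^2\sum_j\tau_j^5\int w_j'^2\int g\tilde g+o(1)=\int g\tilde g+o(1).$$
Moreover, $\sum_i(\rho_i^g)^2\to\int g^2$ in probability, since its variance is $O(a_n^2)$. By the central limit theorem, the likelihood ratios $\Lambda_g=\prod_i(1+\rho_i^g)$ converge jointly in law to
$$\exp\Big(\int g\,dW-\tfrac12\int g^2\Big).$$

The Bayes risk for $g(0)$ is the expectation, under $\theta=0$, of
$$\min_z\sum_g\pi_g\Lambda_g\,(z-g(0))^2.$$
This is a nonnegative continuous function of the likelihood ratios. Hence the lower limit of the Bayes risk is at least the Bayes risk in white noise. Finally,
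$$Q_p(x_0)=a_n\,g(0)\sum_j\tau_j^2w_j(p)/\ell(p).$$
Taking the supremum over finite priors completes the proof. $\square$

### 6.6 Proof of Theorem 3

Only the lower bound remains. Let $0<\epsilon<\min(p,1-p)$. Take a grid spanning $[\epsilon,1-\epsilon]$ and containing $p$, and put $\tilde\ell=(1-\epsilon)\ell$ at its interior points. If the grid is fine enough, then $\tilde\ell\le\ell$ everywhere.

Apply Lemma 1, and set
$$w_j=\lambda_je_j,\qquad\tau_j=\tilde S^{-1/5}\lambda_j^{-1/3}.$$
Then $\sum_j|w_j|\le\ell$, and
$$\sum_j\tau_j^5\int w_j'^2=1,\qquad\sum_j\tau_j^2w_j(p)=\tilde S^{3/5}.$$
Theorem 4 gives $\underline R\ge\kappa\tilde S^{6/5}/\ell(p)^2$.

For a grid bracket $I$, form $I^*$ by moving an end at $\epsilon$ to $0$ and an end at $1-\epsilon$ to $1$. The formulas for $\mu_I$ and $\gamma_I$ show that
$$\mu_I(\tilde\ell)+\lambda\gamma_I\ge c_\epsilon\{\mu_{I^*}(\ell)+\lambda\gamma_{I^*}\},\qquad c_\epsilon=(1-\epsilon)\Big(1-\frac\epsilon p\Big)\Big(1-\frac\epsilon{1-p}\Big).$$
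Hence $\tilde k\ge c_\epsilon k$ and $\tilde S\ge c_\epsilon S$. Let $\epsilon\to0$. $\square$

### 6.7 Proof of Theorem 5

*(a)* Since $\Gamma(p,p)=V$, Theorem 2, Lemma 2 and (4.1) give $\overline R{}^0\le\kappa V^{4/5}$. For the lower bound, apply Theorem 4 with
$$N=1,\qquad I=[\epsilon,1-\epsilon],\qquad w_1=\ell(p)G_I/\gamma_I,\qquad\tau_1^5=\gamma_I/\ell(p)^2.$$
This gives $\underline R^0\ge\kappa\{\gamma_I/\ell(p)^2\}^{4/5}$, which tends to $\kappa V^{4/5}$ as $\epsilon\to0$.

*(b)* Condition (4.3) says that $\lambda G_{[0,1]}\le\ell$ for all $\lambda\le\ell(p)/\{p(1-p)\}$. By (2.4), $k(\lambda)=\min\{\lambda p(1-p),\ell(p)\}$, and so $B^*=V$. Now use Theorem 3, part (a), and $\overline R\le\overline R{}^0$.

*(c)* If (4.3) fails at $u$, then $\Gamma(u,p)>V$. Put $\beta=V/\Gamma(u,p)\in(0,1)$, and consider (2.5) with $\mathcal U=\{p,u\}$ and $L\ge1$. For $0<\epsilon<1$, define
$$Z^*=Z_p-\beta Z_u,\qquad Z^\epsilon=Z_p-\epsilon Z^*.$$
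The noise of $Z^*$ is independent of $W_p$; call its variance $\sigma^2$. Its drift $g^*$ belongs to $D(2)$. The process $Z^\epsilon$ has noise variance $V+\epsilon^2\sigma^2$, and its drift is
$$g^\epsilon=(1-\epsilon)g_p+\epsilon\beta g_u\in D\big(1-\epsilon(1-\beta)\big).$$
Also $g_p(0)=g^\epsilon(0)+\epsilon g^*(0)$.

Fix a finite prior. Let $T_1$ be the Bayes estimate of $g^\epsilon(0)$ from $Z^\epsilon$. Comparison with the average over $[-1,1]$ shows that its Bayes risk $R_1$ is bounded, uniformly in the prior, in $L$ and in $\epsilon$. Let
$$T_2=\frac1{2\delta}\int_{-\delta}^\delta dZ^*,\qquad\delta=\epsilon^{1/3}.$$
As an estimate of $g^*(0)$, it has absolute bias at most $\delta^2/3$ and variance $\sigma^2/(2\delta)$.

The noises of $Z^*$ and $Z^\epsilon$ have covariance $-\epsilon\sigma^2$. Hence the conditional mean of $T_2-g^*(0)$, given $g$ and $Z^\epsilon$, has $L_2$ norm $O(\delta^2+\epsilon\delta^{-1/2})$. Conditioning in the cross term, we obtain
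$$E\big(T_1+\epsilon T_2-g_p(0)\big)^2\le R_1+O\big(\epsilon\delta^2+\epsilon^2\delta^{-1/2}+\epsilon^2\delta^{-1}\big)=R_1+O(\epsilon^{5/3}),$$
uniformly in the prior and in $L$.

Take the supremum over priors and let $L\to\infty$. Theorem 2, Lemma 2 and (4.1) give
$$\begin{aligned}
\overline R&\le\kappa\{1-\epsilon(1-\beta)\}^{2/5}(V+\epsilon^2\sigma^2)^{4/5}+O(\epsilon^{5/3})\\
&=\kappa V^{4/5}\{1-\tfrac25(1-\beta)\epsilon\}+O(\epsilon^{5/3}).
\end{aligned}$$
For small $\epsilon$, this is less than $\kappa V^{4/5}$. Theorem 3 then forces $B^*<V$.

Finally, (4.3) holds for every $p$ exactly when $\ell(u)/u$ is nonincreasing and $\ell(u)/(1-u)$ is nondecreasing. These say that $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing, which is bi-log-concavity. $\square$
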